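# Stagnation of Sorting Jacobi Sweeps in Derivative-Free Frame Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frame update of QULES-R, the rotated quadratic envelope search of Demirci, Sabug, Fasel and Kerrigan. On a quadratic objective with exact curvature estimates, this update is a row-cyclic Jacobi sweep in which every rotation places the larger diagonal entry first. We prove that repeated sweeps need not diagonalize the Hessian, and that the failure can be nearly as severe as possible. For every $n\ge7$, $K>1$ and $\eta\in(0,1)$, there is a positive definite Hessian with distinct eigenvalues and condition number $K$ whose tightest envelopes have curvature ratio at least $(1-\eta)K$ after every sweep. Isotropic envelopes already attain $K$, while an eigenvector frame attains $1$. Thus the row-cyclic Jacobi method with sorting rotations is not globally convergent, in contrast to the classical method. We also prove convergence for every symmetric matrix when $n\le4$, and for generic spectra when $n=5$.

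## 1 Introduction

Quadratic Upper–Lower Envelope Search (QULES) [1] selects trial points by enclosing sampled function values between two quadratics with a common center. Its variant QULES-R takes both quadratics to be diagonal in an orthogonal frame, which it adapts by plane rotations. The experiments in [1] show that this adaptation is decisive on rotated ill-conditioned problems. The analysis there holds for arbitrary frames and does not address whether the frame approaches the curvature directions. We consider this question in the most favorable setting, where the objective is a convex quadratic and every curvature estimate is exact.

In this setting the update is a row-cyclic Jacobi method. Forsythe and Henrici [2] proved that such a method converges if its angles stay in a closed subinterval of $(-\pi/2,\pi/2)$. For the classical angles in $[-\pi/4,\pi/4]$, each sweep contracts the off-diagonal norm by a factor that depends only on $n$ [3, 4]. Forsythe and Henrici also showed that imposed right-angle rotations can carry an entry of a $3\times3$ matrix ahead of the pivot indefinitely. Brodlie and Powell [5] reported a failure of a cyclic Jacobi method caused by rounding errors.

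The angle in [1] is the *sorting angle*, which puts the larger eigenvalue of the pivot block first. It can equal $\pi/2$, so the results of [2–4] do not apply. Sorting rotations appear in Nash's one-sided singular value algorithm [6]. Mascarenhas [7] showed that they can improve the speed of convergence. Hüper [8] and Kleinsteuber, Helmke and Hüper [9] treated them as exact coordinate steps for a linear trace function and proved local quadratic convergence. Hari [10] proved global convergence for the de Rijk strategy, which reorders the diagonal by a different mechanism. We are not aware of an earlier example in which row-cyclic sorting rotations fail.

The example of [2] does not transfer, because a sorting rotation exchanges two diagonal entries only when they are out of order. We retain its exchange pattern and make the sweep generate the required disorder itself. Two triples of nearly equal diagonal entries are coupled to each other and to a seventh index. The rotations that remove these couplings reverse the order within each triple, and they also create the couplings for the next sweep.

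**Contributions.** We establish the following results.

- For every $n\ge7$, the sweeps can fail to diagonalize a positive definite matrix with distinct eigenvalues. The generated frames can all be arbitrarily close to the worst possible envelope ratio (Theorem 1).
- For every $T$, an open set of Hessians stagnates for $T$ sweeps. Hence no fixed number of sweeps guarantees a fixed contraction, even in dimension seven (Corollary 1).
- Failure requires at least three diagonal entries with a common limit. It cannot occur for $n\le4$, or for $n=5$ when the pairwise sums of eigenvalues are distinct (Proposition 1 and Theorem 2).

## 2 Problem setting and notation

Let $f:\mathbb R^n\to\mathbb R$ be quadratic with Hessian $H$. For an orthogonal frame $Q$, write $M=Q^\top HQ=(m_{ij})$. The update in [1, Appendix A] estimates $2m_{ij}$ and $m_{ii}-m_{jj}$ from function values. We assume that these estimates are exact, as they are whenever the samples determine a quadratic uniquely. All arithmetic is exact.

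The *sorting rotation* for a pair $i<j$ rotates columns $i$ and $j$ of $Q$ through

$$
\vartheta=\tfrac12\operatorname{atan2}(2m_{ij},\,m_{ii}-m_{jj}),\qquad \operatorname{atan2}(0,0):=0. \tag{1}
$$

Its *pivot* is $m_{ij}$. A *sweep* applies these rotations to $(1,2),(1,3),\dots,(n-1,n)$ in lexicographic order. We denote the matrix after $t$ sweeps by $M_t$. The initial frame can be absorbed into $H$, so we take $M_0=H$.

For $H\succ0$, we measure a frame by the curvature ratio of the tightest envelopes that are diagonal in it and bound $f$ everywhere:

$$
\kappa(M):=\inf\Big\{\max_j\frac{\beta_j}{\alpha_j}\ :\ 0\prec\operatorname{diag}(\alpha)\preceq M\preceq\operatorname{diag}(\beta)\Big\}.
$$

An eigenvector frame has $\kappa(M)=1$. The next lemma bounds the ratio in any frame.

**Lemma 1.** *For $H\succ0$ and $i\ne j$,*

$$
\frac{m_{ii}+m_{jj}+2|m_{ij}|}{m_{ii}+m_{jj}-2|m_{ij}|}\le\kappa(M)\le\operatorname{cond}(H).
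$$

*Proof.* The choice $\alpha_j=\lambda_{\min}(H)$ and $\beta_j=\lambda_{\max}(H)$ gives the upper bound. Testing the matrix inequalities on $e_i\pm e_j$ gives

$$
\alpha_i+\alpha_j\le m_{ii}+m_{jj}-2|m_{ij}|,\qquad \beta_i+\beta_j\ge m_{ii}+m_{jj}+2|m_{ij}|.
$$

The lower bound follows from $(\beta_i+\beta_j)/(\alpha_i+\alpha_j)\le\max_k\beta_k/\alpha_k$. ∎

## 3 The sorting sweep

Let $R_{ij}(\phi)$ denote the rotation of columns $i<j$ through an arbitrary angle $\phi$. For $k\ne i,j$, it gives

$$
\begin{aligned}
m'_{ik}&=m_{ik}\cos\phi+m_{jk}\sin\phi,\qquad m'_{jk}=m_{jk}\cos\phi-m_{ik}\sin\phi,\\
m'_{ij}&=m_{ij}\cos2\phi-\tfrac12(m_{ii}-m_{jj})\sin2\phi.
\end{aligned} \tag{2}
$$

If $m'_{ij}=0$, inverting the rotation shows that

$$
m'_{ii}-m_{ii}=m_{jj}-m'_{jj}=(m'_{ii}-m'_{jj})\sin^2\phi. \tag{3}
$$

In this case the sum of the squared diagonal entries increases by $2m_{ij}^2$, and the sum of the squared off-diagonal entries decreases by the same amount.

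The angle (1) gives $m'_{ij}=0$ and $m'_{ii}\ge m'_{jj}$, with strict inequality unless the pivot block is a multiple of the identity. Conversely, any orthogonal transformation of the two columns that gives $m'_{ij}=0$ and $m'_{ii}>m'_{jj}$ agrees with the sorting rotation up to column signs. Frames that agree up to column signs still do so after a sorting rotation, and they have the same $\kappa$. We therefore identify such frames.

It is convenient to process a sweep in blocks. Partition the indices into consecutive groups $I_1,\dots,I_\ell$. The *internal stage* of $I_g$ consists of the pairs within $I_g$. For $g<g'$, the *cross stage* $(I_g,I_{g'})$ consists of the pairs in $I_g\times I_{g'}$. Each stage is ordered lexicographically.

**Lemma 2.** *A sweep is equivalent to performing, for $g=1,\dots,\ell$, the internal stage of $I_g$ followed by the cross stages $(I_g,I_{g+1}),\dots,(I_g,I_\ell)$. Each pair has the same pivot block and angle in both orders.*

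*Proof.* In both orders, each index meets its partners in increasing order. The orders therefore differ by interchanges of adjacent disjoint pairs. Rotations on disjoint pairs commute and do not alter each other's pivot blocks. ∎

The following proposition locates the only possible obstruction to convergence. Convergence of the diagonal of Jacobi iterates goes back to [7], and the monotonicity used below underlies [8, 9].

**Proposition 1.** *For every symmetric $H$, the pivots tend to zero and the diagonal entries converge to limits $d_1\ge\dots\ge d_n$. Group the indices by equal limits and use the order of Lemma 2. Then:*

1. *The angles in cross stages and the entries between different groups tend to zero.*
2. *For a group $\{a,\dots,c\}$ with $a<c$, the entries $m_{a,a+1}$ and $m_{c-1,c}$ tend to zero outside its internal stage.*

*In particular, $M_t$ converges to a diagonal matrix if no three limits coincide.*

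*Proof.* Each partial sum $m_{11}+\dots+m_{kk}$ is bounded and does not decrease under a sorting rotation. Hence the diagonal converges. Its limits are ordered because $m_{ii}\ge m_{jj}$ after each rotation of $(i,j)$. The squared pivots are summable, so the pivots tend to zero.

By (1), the angles between different groups tend to zero. A cross stage therefore changes $M$ by $o(1)$. Every entry of its block is a pivot during the stage, so the whole block is $o(1)$ at that time. Internal stages preserve the Frobenius norm of each such block, which proves the first assertion.

The entries $m_{a,a+1}$ and $m_{c-1,c}$ are the first and last pivots of the internal stage. Between consecutive internal stages of the group, they change by $o(1)$. This proves the second assertion. ∎

## 4 Theoretical analysis

Proposition 1 leaves room for one persistent entry in a group of three indices. We first construct trajectories of an auxiliary sweep that is forced to preserve such entries. We then show that the sorting rule follows the same trajectories.

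Fix $r\in(1/\sqrt2,1)$, put $\rho:=r^2$, and define

$$
M_*:=\begin{pmatrix}1&0&2\rho\\0&1&0\\2\rho&0&1\end{pmatrix}\oplus\begin{pmatrix}0&0&r\\0&0&0\\r&0&0\end{pmatrix}\oplus(-1).
$$

Its eigenvalues are

$$
-1<-r<1-2\rho<0<r<1<1+2\rho. \tag{4}
$$

We use the groups $I_1=\{1,2,3\}$, $I_2=\{4,5,6\}$ and $I_3=\{7\}$. We write $(a,b,c)$ for either triple and $h:=(M_*)_{ac}\ne0$ for its off-diagonal entry. Constants in Sects. 4.1 and 4.2 may depend on $r$, but not on $t$ or on the amplitude $\varepsilon$ introduced below.

### 4.1 Linearized exchange sweeps

An *exchange stage* on $(a,b,c)$ has three free angles. It applies

$$
R_{ab}(\phi_1),\qquad R_{bc}(\phi_2),\qquad R_{ab}(\phi_3),
$$

and then interchanges columns $a$ and $c$ of the frame. Its *residuals* are the entries $m_{ab}$, $m_{bc}$ and $m_{ab}$ immediately after the respective rotations.

**Lemma 3.** *Suppose that the three residuals vanish and that $m_{aa}<m_{bb}<m_{cc}$ after each of the three rotations. Then the exchange stage coincides with the internal stage of the sorting sweep.*

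*Proof.* Label the columns by their initial positions, and interchange the two rotated columns after each rotation. The labels then appear in the orders

$$
(a,b,c)\to(b,a,c)\to(c,a,b)\to(c,b,a).
$$

The result is that of the exchange stage. The three steps act on the position pairs $(a,b)$, $(a,c)$ and $(b,c)$. Each step annihilates its pivot and puts the strictly larger diagonal entry first, so it is a sorting rotation. ∎

In the sweep of Lemma 2, replace both internal stages by exchange stages and keep the sorting rotations in the cross stages. Let $\phi\in\mathbb R^6$ collect the free angles. Denote the resulting matrix by $\Phi(M,\phi)$ and the residuals by $P(M,\phi)\in\mathbb R^6$. The three groups have distinct, decreasing diagonal values in $M_*$. Both maps are therefore analytic near $(M_*,0)$, with

$$
\Phi(M_*,0)=M_*,\qquad P(M_*,0)=0.
$$

For each triple, let $u:=m_{ab}$ and $w:=m_{bc}$. Let $y$ collect all remaining entries of $M-M_*$.

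**Lemma 4.** *There is a matrix $L$ such that the linearization of $\Phi$ at $(M_*,0)$ is $y^+=Ly$ and, for each triple,*

$$
u^+=w-h\phi_1-h\phi_3,\qquad w^+=u+h\phi_2.
$$

*The linearized residuals of the triple are $u$, $w-h\phi_1$ and $u+h\phi_2$.*

*Proof.* The diagonal of $M_*$ is constant on each triple, and $(M_*)_{ab}=(M_*)_{bc}=0$. By (2), the only first-order effect of $R_{ab}(\phi)$ is to subtract $h\phi$ from $m_{bc}$. The only first-order effect of $R_{bc}(\phi)$ is to add $h\phi$ to $m_{ab}$. The final interchange swaps these two entries and permutes $y$.

A cross rotation on $(i,j)$ has the first-order angle

$$
\theta=\frac{m_{ij}}{(M_*)_{ii}-(M_*)_{jj}}.
$$

To first order, it leaves the diagonal unchanged, sets $m_{ij}$ to zero, and performs

$$
m_{ik}\leftarrow m_{ik}+\theta\,(M_*)_{jk},\qquad m_{jk}\leftarrow m_{jk}-\theta\,(M_*)_{ik}\qquad(k\ne i,j). \tag{5}
$$

These operations read and change only entries between different groups, all of which belong to $y$. ∎

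The entries of $M_*$ are chosen so that three independent coupling patterns decay at the same rate. We combine them with the amplitudes

$$
p:=\sqrt{1+2\rho},\qquad q:=\sqrt{3\rho+6\rho^2}.
$$

**Lemma 5.** *Let $v_t$ be the value of $y$ whose only nonzero entries, up to symmetry, are*

$$
(m_{14},m_{16},m_{26},m_{36})=r^t(-2r,\ 1+4\rho,\ p,\ 1),\qquad m_{47}=q(-r)^t.
$$

*Then $v_{t+1}=Lv_t$. The only nonzero cross angles in the linearized sweep from $v_t$ are*

$$
\theta_{16}=\theta_{36}=r^t,\qquad\theta_{26}=pr^t,\qquad\theta_{34}=-2r^{t+1},\qquad\theta_{67}=q(-r)^t. \tag{6}
$$

*Proof.* Adjacent groups have diagonal values that differ by one, so their first-order angles equal their pivots. Omitting the factor $r^t$, rule (5) gives the following values.

| Step | $m_{14}$ | $m_{16}$ | $m_{34}$ | $m_{36}$ |
|---|---|---|---|---|
| Start | $-2r$ | $1+4\rho$ | $0$ | $1$ |
| Interchange $1,3$ | $0$ | $1$ | $-2r$ | $1+4\rho$ |
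| Rotate $(1,6)$ | $r$ | $0$ | $-2r$ | $1+2\rho$ |
| Rotate $(3,4)$ | $r(1+4\rho)$ | $0$ | $0$ | $1$ |
| Rotate $(3,6)$ | $r(1+4\rho)$ | $-2\rho$ | $r$ | $0$ |
| Interchange $4,6$ | $-2\rho$ | $r(1+4\rho)$ | $0$ | $r$ |

The last row is $r$ times the first. Independently, rotation $(2,6)$ annihilates $m_{26}=pr^t$ and creates $m_{24}=pr^{t+1}$. The interchange of $4$ and $6$ returns this entry to position $(2,6)$. The same interchange moves $m_{47}$ to position $(6,7)$. Rotation $(6,7)$ annihilates it and creates $m_{47}=q(-r)^{t+1}$. Every other pivot is zero when it is visited. ∎

### 4.2 Exact trajectories

We next correct the linear solution so that all residuals vanish exactly. The argument adapts Perron's fixed-point construction of stable solutions [11] to an implicit recursion.

**Lemma 6.** *There is $\nu\in(\rho,r)$ such that, for every sufficiently small $\varepsilon>0$, the equations*

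$$
M_{t+1}=\Phi(M_t,\phi_t),\qquad P(M_t,\phi_t)=0\qquad(t\ge0) \tag{7}
$$

*have a solution with*

$$
y_t=\varepsilon v_t+\mathcal O(\varepsilon^2\nu^t),\qquad (u_t,w_t,\phi_t)=\mathcal O(\varepsilon^2\nu^t).
$$

*Proof.* Choose $\nu\in(\rho,r)$ different from the modulus of every eigenvalue of $L$. We work with sequences $\xi_t=(y_t,u_t,w_t,\phi_t)$ and the norm $\|\xi\|_\nu:=\sup_t\nu^{-t}\|\xi_t\|$.

By Lemma 4, system (7) has the form $\mathcal A\xi=\mathcal N(\xi)$. Here $\mathcal N(\xi)_t$ is a fixed analytic function of $\xi_t$ whose value and derivative vanish at zero. The linear system $\mathcal A\xi=F$ consists of $y_{t+1}-Ly_t=F^0_t$ and, for each triple,

$$
\begin{gathered}
u_t=F^1_t,\qquad w_t-h\phi_{t,1}=F^2_t,\qquad u_t+h\phi_{t,2}=F^3_t,\\
u_{t+1}-w_t+h\phi_{t,1}+h\phi_{t,3}=F^4_t,\qquad w_{t+1}-u_t-h\phi_{t,2}=F^5_t.
\end{gathered}
$$

These five equations are solved by

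$$
\begin{gathered}
u_t=F^1_t,\qquad w_0=0,\qquad w_{t+1}=F^3_t+F^5_t,\\
h\phi_{t,1}=w_t-F^2_t,\qquad h\phi_{t,2}=F^3_t-F^1_t,\qquad h\phi_{t,3}=F^2_t+F^4_t-F^1_{t+1}.
\end{gathered}
$$

Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $L$ for the eigenvalues of modulus less than and greater than $\nu$. Let $L_\pm$ be the corresponding restrictions. The equation for $y$ is solved by

$$
y_t=\sum_{0\le k<t}L_-^{\,t-1-k}\Pi_-F^0_k-\sum_{k\ge t}L_+^{\,t-1-k}\Pi_+F^0_k.
$$

Both $L_-/\nu$ and $\nu L_+^{-1}$ have spectral radius less than one. These formulas therefore define a right inverse $\mathcal B$ of $\mathcal A$ that is bounded in $\|\cdot\|_\nu$.

Put $\bar v_t:=(v_t,0,0,0)$. Lemma 5 gives $\mathcal A\bar v=0$. On the ball $\|\zeta\|_\nu\le\varepsilon$, consider the map

$$
\zeta\mapsto\mathcal B\,\mathcal N(\varepsilon\bar v+\zeta).
$$

Since $\nu<r$, we have $\|\varepsilon\bar v_t+\zeta_t\|=\mathcal O(\varepsilon r^t)$ on this ball. Since $r^2<\nu$, the image has norm $\mathcal O(\varepsilon^2)$. The Lipschitz constant of the map is $\mathcal O(\varepsilon)$. For small $\varepsilon$, it is thus a contraction of the ball into itself. Its fixed point satisfies $\|\zeta\|_\nu=\mathcal O(\varepsilon^2)$, and $\xi=\varepsilon\bar v+\zeta$ solves (7). ∎

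It remains to check that the sorting rule chooses the imposed exchanges. This depends on second-order changes of the diagonal, which are determined by the first-order angles (6).

**Proposition 2.** *For every sufficiently small $\varepsilon>0$, the matrices of Lemma 6 are the iterates of the sorting sweep started at $M_0$, up to column signs. Every internal rotation in sweep $t$ acts on diagonal entries that differ by at least a positive constant times $\varepsilon^2\rho^t$.*

*Proof.* By Lemma 6, each cross angle in sweep $t$ equals $\varepsilon\theta_{ij}+\mathcal O(\varepsilon^2\nu^t)$, where $\theta_{ij}$ is given by (6) or is zero. For the pairs in (6), the diagonal entries differ by $1+\mathcal O(\varepsilon r^t)$. By (3), each cross rotation therefore transfers

$$
\varepsilon^2\theta_{ij}^2+\mathcal O\big(\varepsilon^3(r\nu)^t\big)
$$

from $m_{jj}$ to $m_{ii}$. The residuals vanish, so (3) also applies to the rotations in the exchange stages. Each of these changes the diagonal by $\mathcal O(\varepsilon^4\nu^{2t})$.

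Consider the diagonal of a triple between its exchange stages in sweeps $t$ and $t+1$. It changes by $\varepsilon^2\rho^t\delta+\mathcal O(\varepsilon^3(r\nu)^t)$ for a vector $\delta\in\mathbb R^3$. For $I_1$, the contributions come from the stage $(I_1,I_2)$ of sweep $t$, and

$$
\delta=(1,\ p^2,\ 4\rho+1)=(1,\ 1+2\rho,\ 1+4\rho).
$$

For $I_2$, they come from $(I_2,I_3)$ in sweep $t$ and from $(I_1,I_2)$ in sweep $t+1$. Hence

$$
\delta=(0,0,q^2)-\rho\,(4\rho,\ 0,\ 2+p^2)=(-4\rho^2,\ 0,\ 4\rho^2).
$$

In both cases $\delta$ is an increasing arithmetic progression. Denote its common difference by $\gamma>0$.

Let $g^t:=(m_{bb}-m_{aa},\ m_{cc}-m_{bb})$ at the start of the exchange stage in sweep $t$. The interchange of $a$ and $c$ acts on these gaps by the isometry $S(g_1,g_2):=(-g_2,-g_1)$. With $\mathbf 1:=(1,1)$, we obtain

$$
g^{t+1}=Sg^t+\gamma\varepsilon^2\rho^t\,\mathbf 1+\mathcal O\big(\varepsilon^3(r\nu)^t\big).
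$$

Lemma 6 gives $g^t\to0$, so we can solve this recursion backward. Using $S^{-1}=S$ and $S\mathbf 1=-\mathbf 1$ gives

$$
g^t=\gamma\varepsilon^2\rho^t\sum_{k\ge0}(-\rho)^k\,\mathbf 1+\mathcal O\big(\varepsilon^3(r\nu)^t\big)
=\frac{\gamma\varepsilon^2\rho^t}{1+\rho}\,\mathbf 1+\mathcal O\big(\varepsilon^3(r\nu)^t\big).
$$

We have $\nu^2<r\nu<\rho$. Thus one sufficiently small $\varepsilon$ keeps both gaps above $\gamma\varepsilon^2\rho^t/4$, for every $t$, before and after each of the three rotations. Lemmas 2 and 3 complete the proof. ∎

### 4.3 Frame stagnation

We can now choose the parameters so that the two bounds in Lemma 1 nearly agree.

**Theorem 1.** *Let $n\ge7$, $K>1$ and $\eta\in(0,1)$. There is a positive definite $H\in\mathbb R^{n\times n}$ with distinct eigenvalues and $\operatorname{cond}(H)=K$ such that the sorting sweeps satisfy*

$$
\kappa(M_t)\ge(1-\eta)K\qquad\text{for every }t\ge0.
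$$

*Moreover, $|(M_t)_{13}|$ converges to a positive limit, so no limit point of $(M_t)$ is diagonal.*

*Proof.* Suppose first that $n=7$, and write $\widehat M_t$ for the trajectory in Proposition 2. These matrices are orthogonally similar and converge to $M_*$, so they have the eigenvalues (4). Set

$$
\mu:=\frac{1+2\rho+K}{K-1},\qquad H:=\widehat M_0+\mu I.
$$

The extreme eigenvalues of $H$ are $\mu-1>0$ and $\mu+1+2\rho=K(\mu-1)$. Adding a multiple of the identity does not change (1), so $M_t=\widehat M_t+\mu I$ up to column signs. In particular, $|(M_t)_{13}|\to2\rho$.

We have $\widehat M_t=M_*+\mathcal O(\varepsilon)$ uniformly in $t$. Lemma 1 with $(i,j)=(1,3)$ gives

$$
\inf_t\kappa(M_t)\ge\frac{\mu+1+2\rho}{\mu+1-2\rho}-\mathcal O(\varepsilon).
$$

The fraction tends to $K$ as $r\to1$. We choose $r$ close to one and then take $\varepsilon$ small.

For $n>7$, insert $n-7$ uncoupled indices between $I_2$ and $I_3$ before adding $\mu I$. Give them strictly decreasing diagonal values in $(-1,0)$ that avoid (4). For small $\varepsilon$, every pair containing a new index has zero pivot and correctly ordered diagonal entries. Its rotation is the identity. The original trajectory and the extreme eigenvalues are therefore unchanged. ∎

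These Hessians are specially constructed, but stagnation over any finite number of sweeps persists under perturbation.

**Corollary 1.** *Let $H$ be the matrix constructed in Theorem 1. There is $C>0$ such that, for every $T\ge1$, each symmetric $\widetilde H$ with $\|\widetilde H-H\|\le e^{-CT^2}$ is positive definite and its iterates satisfy*

$$
\kappa(\widetilde M_t)\ge(1-2\eta)K\qquad\text{for }0\le t\le T.
$$

*In particular, this holds for rational matrices whose entries have $\mathcal O(T^2)$ bits.*

*Proof.* By Proposition 2, there is $c_0>0$ such that every rotation in the first $T$ sweeps from $H$ has $|m_{ii}-m_{jj}|\ge c_0\rho^T$. A perturbation of norm $\omega\le c_0\rho^T/4$ changes its angle by $\mathcal O(\omega\rho^{-T})$ modulo $\pi$. A change of $\pi$ affects only column signs. Each rotation thus magnifies the perturbation by at most $\mathcal O(\rho^{-T})$. Over $Tn(n-1)/2$ rotations, the total factor is $e^{\mathcal O(T^2)}$. For sufficiently large $C$, all intermediate perturbations remain below $c_0\rho^T/4$, and the lower bound of Lemma 1 for the pair $(1,3)$ changes by at most $\eta K$. ∎

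### 4.4 Convergence in low dimensions

In the construction, the second triple supplies the increments that keep the middle entry of the first triple between its neighbors. We now show that a single outside index cannot do this.

**Theorem 2.** *Let $H$ be symmetric with eigenvalues $\lambda_1,\dots,\lambda_n$. The sorting sweeps converge to a diagonal matrix if $n\le4$, or if $n=5$ and the sums $\lambda_i+\lambda_j$, $i\le j$, are distinct.*

*Proof.* Use the groups of Proposition 1. Suppose first that there is only one group. The nondecreasing quantity $\sum_i m_{ii}^2$ then converges to its least possible value $(\operatorname{tr}H)^2/n$. Hence all diagonal entries are always equal and all pivots are zero. Every angle is zero, and $H$ is diagonal.

In general, every limit point of $(M_t)$ is block diagonal and has the spectrum of $H$. By Proposition 1, a block of order three with diagonal value $d$ has eigenvalues $d$ and $d\pm m_{ac}$. A block of order four has the form

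$$
dI+\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad X\in\mathbb R^{2\times2},
$$

so its spectrum is symmetric about $d$. Either block produces two equal sums of eigenvalues. This proves the assertion for $n=5$.

The only remaining case is $n=4$ with a triple and a single index $z$. Relabel the positions of the triple as $1,2,3$, and let $D\ne0$ be its limiting diagonal value minus that of $z$. The process alternates between the internal stage and a cross stage that pairs $z$ with $1,2,3$ in turn. Suppose that convergence fails. The off-diagonal norm then decreases to a positive limit. By Proposition 1, outside internal stages we have $m_{12},m_{23}\to0$ and $|m_{13}|\to h>0$.

*Internal stages.* After rotation $(1,2)$, the next pivot has modulus $h|\cos\vartheta|+o(1)$. Thus $\cos\vartheta\to0$, and the persistent entry moves to position $(2,3)$. The same argument for rotation $(1,3)$ moves it to position $(1,2)$. It also applies to rotation $(2,3)$, because $m_{12}\to0$ after the stage. All three cosines tend to zero, so the stage reverses the three columns up to signs and an $o(1)$ error.

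At the start of the $t$th cross stage, define

$$
x^t:=(m_{1z},m_{2z},m_{3z}),\qquad g^t:=(m_{11}-m_{22},\ m_{22}-m_{33}),
$$

and put $\sigma_t:=|g_1^t|+|g_2^t|$ and $\tau_t:=\sigma_t+\sigma_{t+1}$.

The range of the three diagonal entries does not decrease during an internal stage. By (3), each rotation of the preceding internal stage therefore interchanges two diagonal entries up to an error $o(\sigma_t)$. For large $t$, its last angle is nonzero, so $g_2^t>0$ and $\tau_t>0$. Its second rotation leaves $m_{11}\ge m_{33}$, so $g_1^t\ge-o(\sigma_t)$.

Let $\Delta_i^t$ be the change of $m_{ii}$ in the $t$th cross stage. The next internal stage reverses the diagonal up to $o(\sigma_{t+1})$. Together with the signs just established, this gives

$$
\begin{aligned}
\Delta_2^t-\Delta_1^t&=|g_1^t|+|g_2^{t+1}|+o(\tau_t),\\
\Delta_3^t-\Delta_2^t&=|g_2^t|+|g_1^{t+1}|+o(\tau_t).
\end{aligned} \tag{8}
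$$

*Cross stages.* A cross stage ends with $m_{3z}=0$, so the subsequent reversal gives $x_1^t=o(\|x^t\|)$. Since $m_{12},m_{23}\to0$, formula (2) shows that the three pivots are $x_i^t+o(\|x^t\|)$. By (1) and (3),

$$
\Delta_i^t=\frac{(x_i^t)^2}{D}+o(\|x^t\|^2). \tag{9}
$$

The stage ends with $|m_{1z}|=h|x_3^t|/|D|+o(\|x^t\|)$ and $m_{2z}=o(\|x^t\|)$. The internal stage acts orthogonally on these couplings as an approximate reversal, so

$$
\|x^{t+1}\|=\frac{h|x_3^t|}{|D|}+o(\|x^t\|),\qquad x_2^{t+1}=o(\|x^t\|). \tag{10}
$$

*Contradiction.* We have $\Delta_1^t=o(\|x^t\|^2)$. Equations (8) and (9) then give $\|x^t\|^2=\mathcal O(\tau_t)$, so $\Delta_1^t=o(\tau_t)$. Adding the equations in (8) yields $\Delta_3^t=(1+o(1))\tau_t$. Consequently $(x_3^t)^2$, $\|x^t\|^2$ and $\tau_t$ are within constant factors of one another for large $t$.

By (10), the ratio $\tau_{t+1}/\tau_t$ is bounded above and away from zero, and $x_2^t=o(\|x^t\|)$. Thus $\Delta_2^t=o(\tau_t)$. The first equation in (8) now gives $|g_1^t|+|g_2^{t+1}|=o(\tau_t)$. Applying this at $t-1$, $t$ and $t+1$ gives

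$$
\tau_t=o(\tau_{t-1}+\tau_t+\tau_{t+1})=o(\tau_t),
$$

which contradicts $\tau_t>0$. ∎

## 5 Conclusions

Exact curvature information does not guarantee that the QULES-R frame update finds the curvature directions of a convex quadratic. In every dimension $n\ge7$, the frames can remain almost as poor, in envelope ratio, as isotropic envelopes. This does not affect the stationarity and complexity theorems of [1], which allow arbitrary frames. The example also applies to the one-sided Jacobi method with the same pivot order and sorting rotations, run without thresholds on $H^{1/2}$, since its Gram matrices are the $M_t$.

The envelopes do not depend on the order of the frame columns, so QULES-R has a simple safeguard. Reducing the angle (1) modulo $\pi/2$ to $[-\pi/4,\pi/4]$ requires no further evaluations. With exact estimates, the contraction results of [3, 4] then apply, and $\kappa(M_t)\to1$ for every positive definite Hessian.

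Our results place the smallest dimension of failure at five, six or seven, but do not determine it. They also leave open whether the sorting sweeps converge for almost every matrix when $n\ge6$.
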